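# A Distributed Primal-Dual Method with Globally Optimal Multipliers and Near-Optimal Rates for Constrained Multi-agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study cooperative Constrained Multi-agent Reinforcement Learning (CMARL) with average costs, general policy parameterization, and a random communication network. Kahe and Kebriaei showed that local Lagrange multipliers converge to an equilibrium, assuming that the policy responds uniquely and continuously to the multiplier. We remove this assumption, identify the limit, and give a rate. In our algorithm the agents time-share $K+2$ product policies along one trajectory, where $K$ is the number of constraints. For every twice continuously differentiable parameterization, the multipliers reach exact consensus and converge almost surely to one global maximizer of the dual function. For analytic parameterizations and almost every constraint level, the error is $\tilde O(t^{-1/2})$, with no second-order condition. For analytic parameterizations under Slater's condition, the regret is $\tilde O(\sqrt T)$ and the cumulative constraint violation is eventually zero. Both exponents are optimal.

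## I. Introduction

Teams of learning agents often share a budget, such as the capacity of a power line or a limit on radio interference. Each agent sees only its own costs and communicates only with its neighbors. Primal-dual methods coordinate such a team through a Lagrange multiplier, which acts as a price on the shared resource.

Kahe and Kebriaei [1] proposed a distributed actor-critic method in which every agent holds its own estimate of this price. Their main result [1, Theorems 1 and 2] is that the estimates reach consensus and converge almost surely. It rests on the assumption that the limit of the actor is a unique continuous function of the multiplier [1, Assumption 8]. The limiting multiplier is an equilibrium of dynamics that include the bias of the critic, so it need not be optimal. No rate is given, and feasibility is obtained only if the limit is interior to the multiplier set.

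The continuity assumption is restrictive, because product policies can have a positive duality gap [3]. The best response can then jump at the optimal multiplier. Section V gives a two-agent example in which dual ascent with a single locally optimal actor has no equilibrium. In this work, we show that optimal multipliers can still be learned, at nearly the best statistical rate.

**Related Works:** Multi-timescale methods for constrained reinforcement learning go back to [4], [5], and [1] combines them with the networked actor-critic of [2]. For CMARL, the methods of [6], [7] guarantee approximate first-order stationarity. Recently, Fan, Cao, and Wei [8] proved an $O(T^{-1/5})$ bound on the squared stationarity residual and on the violation of an output mixture. They treat discounted problems with tabular softmax policies and do not obtain global optimality. Amaya-Corredor et al. [9] bound the disagreement of the multipliers under separable dynamics, and their feasibility bound assumes a Lipschitz response to the multiplier. For one agent, Xu et al. [10] reach the rate $\tilde O(T^{-1/2})$ under Fisher nondegeneracy, up to a fixed approximation error. To our knowledge, convergence of the multipliers to a global dual optimum has not been proved for general parameterized CMARL, with or without a rate.

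Several of our tools are known. Convexification restores strong duality [11], and mixtures of policies appear in [12]. Frank–Wolfe methods build such mixtures [13], which can be kept sparse [14]. We use the smoothing of [15] and the recursive gradient estimator of [16], in the importance-weighted form of [17]. Variance reduction is known to give fast rates under a global Łojasiewicz inequality [18].

Linear error bounds for multipliers usually assume second-order sufficiency [19]. For semialgebraic problems, such conditions become generic when the objective is perturbed together with the constraints [20]. Perturbing only the constraints gives a constraint qualification [21]. Our error bound perturbs only the constraint level and allows degenerate, non-isolated minimizers. Its proof adapts the idea behind the strict Thom condition in stratification theory [22].

**Contributions:** We keep the model of [1] and change the algorithm. The results are as follows.

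1. The multipliers reach exact consensus and converge almost surely to a specified global maximizer of the dual function (Theorem 1). This needs neither Assumptions 7 and 8 of [1] nor Slater's condition.
2. For analytic policies and almost every constraint level, the multiplier error is $O(t^{-1/2}\log^7t)$ (Theorem 2). The main tool is a new generic error bound (Proposition 1).
3. Under Slater's condition, the realized average costs are asymptotically feasible and globally optimal. For analytic policies, the regret is $O(\sqrt T\log^8T)$ and the cumulative violation is eventually zero (Theorem 3).
4. We sharpen the duality gap estimate of [1] (Proposition 2), and we show that the exponent $1/2$ cannot be improved (Proposition 4).

The rates are asymptotic. Their exponents are universal, but their constants depend on the instance.

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathbf 1$ for the all-ones vector, and $[x]_+=\max\{x,0\}$. For a closed convex set $X$, $P_X$ is the projection onto $X$ and $N_X(x)$ is the normal cone at $x$. For a vector-valued map, $\nabla$ denotes the Jacobian. Vectors in $\mathbb R^{K+1}$ have coordinates $0,\dots,K$.

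## II. Problem Formulation of Distributed CMARL

There are $N$ agents, $K$ constraints, a finite state space $\mathcal S$, and finite action spaces $\mathcal A_n$. Let $\mathcal F^t$ be the whole history before the actions at time $t$ are drawn. Given $\mathcal F^t$ and the joint action $a^t$, the next state has law $P(\cdot|s^t,a^t)$. Agent $n$ receives costs $c_n^{t+1}\in\mathbb R$ and $g_n^{t+1}\in\mathbb R^K$, with conditional means $c_n(s^t,a^t)$ and $g_n(s^t,a^t)$. It observes the state, its own action, and its own costs. The averages of the costs over the agents are denoted by $c^{t+1}$ and $g^{t+1}$.

Agent $n$ uses a policy $\pi_{\theta_n}$, where $\theta_n$ lies in a compact convex set $\Theta_n\subset\mathbb R^m$. The joint policy is $\pi_\theta=\prod_n\pi_{\theta_n}$, with $\theta\in\Theta=\prod_n\Theta_n$. The first three assumptions are taken from [1].

**Assumption 1.** Each $\pi_{\theta_n}(a_n|s)$ is positive and twice continuously differentiable in $\theta_n$.

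**Assumption 2.** For every $\theta\in\Theta$, the state chain under $\pi_\theta$ is irreducible and aperiodic.

**Assumption 3.** All immediate costs lie in $[0,1]$.

Let $J(\theta)$ and $G(\theta)$ be the long-run averages of $c^{t+1}$ and $g^{t+1}$ under $\pi_\theta$. The team wants to minimize $J$ subject to $G\le b$. Define
$$f(\theta)=(J(\theta),\,G(\theta)-b),\qquad \ell(y,\lambda)=y_0+\sum_{k=1}^K\lambda_ky_k,\qquad \mathcal L(\theta,\lambda)=\ell(f(\theta),\lambda).$$
Fix $R>0$ and let $\Lambda=[0,R]^K$. The dual function and the dual value are
$$q(\lambda)=\min_{\theta\in\Theta}\mathcal L(\theta,\lambda),\qquad D=\max_{\lambda\in\Lambda}q(\lambda).$$
By weak duality, $D\le J(\theta)$ for every feasible $\theta$. The maximizers of $q$ on $\Lambda$ form a compact convex set. We denote by $\lambda^*$ its unique point nearest to $R\mathbf 1$.

**Definition 1 (Mixture).** Let $M=K+2$. A mixture $\nu=(p,\theta^1,\dots,\theta^M)$ consists of a probability vector $p$ and atoms $\theta^i\in\Theta$. Its cost vector is $f(\nu)=\sum_ip_if(\theta^i)$.

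A mixture is executed by time-sharing, so the agents act independently at every step. For $\mu\ge0$, define the penalty function
$$\Phi_\mu(y)=\max_{\lambda\in\Lambda}\Big\{\ell(y,\lambda)-\frac\mu2\|\lambda-R\mathbf 1\|^2\Big\}.\tag{1}$$
For $\mu>0$, the maximizer is $\psi_\mu(y)=P_\Lambda[R\mathbf 1+(y_1,\dots,y_K)/\mu]$, and $\nabla\Phi_\mu=(1,\psi_\mu)$ is $1/\mu$-Lipschitz. Also, for $\lambda\in\Lambda$,
$$0\le\Phi_0-\Phi_\mu\le\frac{\mu KR^2}2,\qquad \Phi_0(y)-\ell(y,\lambda)=\sum_{k=1}^K\big((R-\lambda_k)[y_k]_++\lambda_k[-y_k]_+\big).\tag{2}$$

**Definition 2 (Gap and Residual).** The gap of a mixture is $\Gamma(\nu)=\Phi_0(f(\nu))-D$. The residual of a pair $(\nu,\lambda)$, with $\lambda\in\Lambda$, is
$$\begin{aligned}\mathcal E(\nu,\lambda)={}&\big[\Phi_0(f(\nu))-\ell(f(\nu),\lambda)\big]+\sum_ip_i\big|\ell(f(\theta^i)-f(\nu),\lambda)\big|\\&+\sum_ip_i\operatorname{dist}\big(-\nabla_\theta\mathcal L(\theta^i,\lambda),N_\Theta(\theta^i)\big).\end{aligned}\tag{3}$$

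The gap is nonnegative, since $\Phi_0(f(\nu))\ge\ell(f(\nu),\lambda^*)\ge D$. The three terms of the residual measure stationarity in the multiplier, the weights, and the atoms.

## III. Algorithm

The agents know $N$ and share a clock. At time $t$ they communicate through a random weight matrix $\Xi^t=[\xi^t_{n,n'}]$. The algorithm runs in stages $j=1,2,\dots$ along one trajectory. Stage $j$ uses
$$B=2^j,\qquad H=j^2,\qquad\eta=B^{-2}.$$
Agent $n$ stores only its own component $\theta^i_n$ of each atom, together with a copy of each shared variable. Ties are broken by fixed rules. Three routines are used.

*Agreement.* Each agent starts with a vector. For $H$ steps, it replaces this vector by the $\Xi^t$-weighted average. For $H$ more steps, it takes the coordinatewise maximum of its own vector and those of its neighbors. The output approximates the network average, and multiplying by $N$ gives the sum.

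*Block.* The agents play one policy $\pi_\theta$ for $3H$ steps. The first $H$ steps define the log-likelihood
$$\varphi(\vartheta)=\sum_n\varphi_n(\vartheta_n),\qquad\varphi_n(\vartheta_n)=\sum_{h=1}^H\log\pi_{\vartheta_n}(a_n^h|s^h).$$
The other $2H$ steps run agreement on the vectors $(c_n,g_n-b)$ received in step $H$. We call the output $Y$. Any other sum over agents needed below is computed in the same call.

*Sweep.* A sweep of $\nu$ has $B+M$ blocks. Atom $i<M$ is played for $B_i=\lfloor p_iB\rfloor+1$ consecutive blocks, and atom $M$ is played for the remaining $B_M$ blocks. Thus $B_i\ge1$ and $p_iB\le B_i\le p_iB+M$ for all $i$.

The agents carry an incumbent mixture $\nu$ from one stage to the next. Each stage has three phases.

*Phase I — Global search:* To *evaluate* a parameter, the agents average $Y$ over $j^8$ blocks under it. They start from $y^0=0$ and do the following for $r=0,\dots,j^4-1$.

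1. Set $\lambda=\psi_{1/j}(y^r)$.
2. Draw and evaluate $\lceil\sqrt B\rceil$ candidates, one after another. For each candidate, agent $n$ privately draws its component uniformly from $\Theta_n$.
3. Keep the candidate whose estimate $x$ minimizes $\ell(x,\lambda)$. Set $y^{r+1}=(1-\alpha_r)y^r+\alpha_rx$, where $\alpha_r=2/(r+2)$.
4. By Carathéodory's theorem, write $y^{r+1}$ as a convex combination of at most $M$ kept estimates, and discard the other candidates.

Let $y^\circ=y^{j^4}$ and $\lambda^\circ=\psi_{1/j}(y^\circ)$. Let $\nu^\circ$ be the corresponding mixture of candidates, padded with zero weights if necessary. The agents then evaluate the atoms of the incumbent, which gives an estimate $\hat y$ of $f(\nu)$. They replace $\nu$ by $\nu^\circ$ if $\Phi_0(\hat y)>\Phi_0(y^\circ)+j^{-1/2}$.

*Phase II — Compensation:* The agents play $j^9$ sweeps of $\nu^\circ$. The regularizer in (1) is centered at $R\mathbf 1$, so $\nu^\circ$ leaves some slack in the constraints. This slack pays for the violations in the other phases.

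*Phase III — Local refinement:* The agents make $j^2$ *passes*. A pass starts with $B$ sweeps of $\nu$. Let $x_i$ and $F_i$ be the averages of $Y$ and $Y\nabla\varphi(\theta^i)^\top$ over the blocks of atom $i$. They estimate $f(\theta^i)$ and $\nabla f(\theta^i)$. Agent $n$ computes only its own $m$ columns $F_{i,n}$ of $F_i$.

The pass continues with $B$ *rounds*, each consisting of two sweeps. At the start of a round, the agents save the current mixture as $\bar\nu$, with atoms $\bar\theta^i$. While playing a sweep of $\bar\nu$, they make $B$ primal-dual *steps* on $\nu$, one per block. A step computes
$$\begin{aligned}&y=\sum_ip_ix_i,\qquad\lambda=\psi_{1/B}(y),\\&u_{i,n}\in\arg\min\{\ell(F_{i,n}u,\lambda):\|u\|\le\eta,\ \theta^i_n+u\in\Theta_n\},\qquad z_i=\sum_nF_{i,n}u_{i,n},\\&A_i=\ell(x_i-y,\lambda),\qquad v_i=\operatorname{sign}A_i-\sum_{i'}p_{i'}\operatorname{sign}A_{i'},\\&\hat{\mathcal E}=\sum_ip_i\big(|A_i|-\ell(z_i,\lambda)/\eta\big),\end{aligned}\tag{4}$$
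where $z_i$ is obtained by agreement. It then updates
$$\theta^i_n\leftarrow\theta^i_n+u_{i,n},\qquad x_i\leftarrow x_i+z_i,\qquad p_i\leftarrow p_i(1-\eta v_i).\tag{5}$$
Since $|v_i|\le2$ and $\sum_ip_iv_i=0$, the new $p$ is a probability vector. Next, the agents play a sweep of the updated $\nu$. They add to $F_i$ the average, over the blocks of atom $i$, of
$$Z=Y\big(\nabla\varphi(\theta^i)-e^{\varphi(\bar\theta^i)-\varphi(\theta^i)}\nabla\varphi(\bar\theta^i)\big)^\top.\tag{6}$$
The exponent in (6) is a sum over agents and is also obtained by agreement.

**Algorithm 1: Distributed Primal-Dual Algorithm with Time-Sharing**

1. Initialize the incumbent $\nu$ and the estimates $\hat\lambda_n\in\Lambda$ arbitrarily.
2. For $j=1,2,\dots$:
   - Play one block of $\theta^1$, run agreement on $p$, and normalize the output to have sum one.
   - Run Phases I, II, and III.
   - Let $\tilde\lambda$ be the multiplier of the step with the smallest $\hat{\mathcal E}$ in the last pass.
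   - Set $\hat\lambda_n$ to the projection of $\tilde\lambda$ onto the ball of radius $j^{-1/2}$ around $\lambda^\circ$.

We write $\hat\lambda_n^t$ for the estimate held at time $t$. The first block of a stage repairs any earlier disagreement about $p$, and it leaves a common $p$ unchanged. Each agent stores $O(K^2m)$ real numbers and sends $O(K^2)$ per step. Policy parameters and actions are never exchanged. The timetable is deterministic, and every time $t$ in stage $j\ge2$ satisfies
$$t\asymp j^44^j.\tag{7}$$

## IV. Theoretical Results

We first prove convergence of the multipliers, their rate, and feasibility. We then compare the limit with the unparameterized problem.

### A. Convergence of the Algorithm

**Assumption 4.** Each $\Xi^t$ is nonnegative and doubly stochastic, and for some $\rho<1$,
$$\big\|\mathbb E\big[\Xi^{t\top}(\mathbf I_N-\mathbf 1\mathbf 1^\top/N)\,\Xi^t\,\big|\,\mathcal F^t\big]\big\|\le\rho.$$

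This is part of [1, Assumption 6], in the conditional form used in the proofs there. Assumptions 1–4 are in force from now on.

The letters $C$ and $c$ denote positive deterministic constants that may depend on the instance but not on $j$. Statements about stage $j$ are meant for all $j$ above a deterministic threshold. An event holds *with overwhelming probability* (w.o.p.) if its probability, given the history before stage $j$, is at least $1-Ce^{-cj^2}$. A stage has $O(5^j)$ steps, so union bounds over a stage preserve this property. By the Borel–Cantelli lemma, almost surely such events hold for all large $j$.

We use Azuma's inequality in the following form. Suppose martingale differences have predictable bounds whose squares sum to at most $V$. Then all partial sums are at most $j\sqrt V$ in absolute value, except with probability $2e^{-j^2/2}$.

**Lemma 1.** W.o.p., every agreement call in stage $j$ gives all agents the same output. Its distance from the exact average is at most $CB^{-6}$ times the largest norm of an input.

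*Proof:* Let $W$ be a product of $H$ consecutive weight matrices. Applying Assumption 4 to each column $H$ times shows that $\|W-\mathbf 1\mathbf 1^\top/N\|_F^2$ has conditional mean at most $N\rho^H$. By Markov's inequality, w.o.p. all such products in the stage satisfy
$$\|W-\mathbf 1\mathbf 1^\top/N\|\le B^{-6}<1/N.$$
This gives the stated accuracy after averaging, and taking maxima preserves it. It also makes every entry of $W$ positive. Hence every agent reaches every other agent during the second half of a call, and all obtain the same maximum. ∎

Define the *corrected run* of stage $j$ by replacing the outputs of any call that violates Lemma 1 with the exact average. This run is adapted to the history and equals the true run w.o.p. It therefore suffices to prove the estimates within a stage for the corrected run, in which all copies of the shared variables agree.

**Lemma 2.** The map $f$ is twice continuously differentiable, and the following hold.

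1. In the corrected run, consider a block under $\theta$. Given the history before the block, the means of $Y$, $Y\nabla\varphi(\theta)^\top$, and $Z$ are within $B^{-5}$ of $f(\theta)$, $\nabla f(\theta)$, and $\nabla f(\theta)-\nabla f(\bar\theta)$, respectively. Their norms are at most $C$, $CH$, and $CH^2/B$.
2. Let $\theta(t)$ be the parameter played at time $t$ in the true run. Almost surely,
$$\sum_{t<T}\big[(c^{t+1},g^{t+1}-b)-f(\theta(t))\big]=O(\sqrt{T\log T}).$$

*Proof:* Let $P_\theta$ be the state transition matrix. Its stationary law $d_\theta$ solves the nonsingular system $d_\theta^\top(\mathbf I-P_\theta+\mathbf 1\mathbf 1^\top)=\mathbf 1^\top$. Hence $d_\theta$ and $f$ are twice continuously differentiable.

The matrix $Q_\theta=P_\theta-\mathbf 1d_\theta^\top$ has spectral radius below one, and $P_\theta^h=\mathbf 1d_\theta^\top+Q_\theta^h$ for $h\ge1$. By compactness, $\|Q_\theta^h\|\le C\beta^h$ on $\Theta$ for some $\beta\in(0,1)$. Let $f_h(\theta;s)$ be the mean of $(c,g-b)$ at the $h$-th step from state $s$. The product rule gives
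$$\|f_h(\theta;s)-f(\theta)\|+\|\nabla f_h(\theta;s)-\nabla f(\theta)\|\le Ch\beta^h.\tag{8}$$

With exact averages, summing over the trajectories of a block that starts at $s$ gives
$$\mathbb E[Y]=f_H(\theta;s),\qquad\mathbb E\big[Ye^{\varphi(\vartheta)-\varphi(\theta)}\nabla\varphi(\vartheta)^\top\big]=\nabla f_H(\vartheta;s)\quad(\vartheta\in\Theta).$$
Both $\varphi$ and $\nabla\varphi$ are $CH$-Lipschitz, and $\|\theta-\bar\theta\|\le\sqrt N/B$ in (6). This proves the norm bounds. Agreement errors change the estimators by at most $CHB^{-6}$, so part 1 follows from (8).

For part 2, let $V_\theta(s)=\sum_{h\ge1}(f_h(\theta;s)-f(\theta))$, which is uniformly bounded by (8). The variables
$$(c^{t+1},g^{t+1}-b)-f(\theta(t))+V_{\theta(t)}(s^{t+1})-V_{\theta(t)}(s^t)$$
are bounded martingale differences. Their sum is $O(\sqrt{T\log T})$ almost surely. The terms in $V$ telescope between changes of $\theta(t)$. Through stage $j$ there are $O(j^22^j)$ changes, which is $O(\sqrt T)$ by (7). ∎

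For $\mu>0$, let $\lambda^*_\mu$ maximize $q_\mu(\lambda)=q(\lambda)-\frac\mu2\|\lambda-R\mathbf 1\|^2$ on $\Lambda$. The next lemma shows that Phase I solves this regularized problem.

**Lemma 3.** W.o.p.,
$$\|y^\circ-f(\nu^\circ)\|\le Cj^{-3},\qquad\Gamma(\nu^\circ)\le C/j,\qquad\|\lambda^\circ-\lambda^*_{1/j}\|\le C/j.$$
Moreover, the replacement test does not increase the gap of the incumbent, and leaves it at most $2j^{-1/2}$.

*Proof:* By Lemma 2 and Azuma's inequality, w.o.p. every evaluation has error at most $Cj^{-3}$. This gives the first bound.

Put $\mu=1/j$. At iteration $r$, let $\theta'$ minimize $\mathcal L(\cdot,\lambda)$. On the subset $\theta'+j^{-3}(\Theta-\theta')$ of $\Theta$, we have $\mathcal L(\cdot,\lambda)\le q(\lambda)+Cj^{-3}$. A candidate falls in this subset with probability at least $j^{-3Nm}$. All candidates miss it with probability at most $\exp(-2^{j/2}j^{-3Nm})$. Hence, w.o.p., the kept estimate satisfies $\ell(x,\lambda)\le q(\lambda)+Cj^{-3}$ at every iteration.

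Let $h_r=\Phi_\mu(y^r)-q_\mu(\lambda^*_\mu)$. Since $\lambda$ attains the maximum in (1) at $y^r$,
$$\ell(x-y^r,\lambda)\le q_\mu(\lambda)-\Phi_\mu(y^r)+Cj^{-3}\le-h_r+Cj^{-3}.$$
Smoothness of $\Phi_\mu$ now gives $h_{r+1}\le(1-\alpha_r)h_r+C\alpha_rj^{-3}+C\alpha_r^2j$. By induction, $h_r\le Cj^{-3}+4Cj/(r+2)$ for $r\ge1$. Therefore
$$\Phi_\mu(y^\circ)\le q_\mu(\lambda^*_\mu)+Cj^{-3}.$$
With (2) and $q_\mu\le D$, this gives $\Gamma(\nu^\circ)\le C/j$.

The function maximized in (1) at $y^\circ$ is $\mu$-strongly concave, with maximizer $\lambda^\circ$. Its value at $\lambda^*_\mu$ is at least $q_\mu(\lambda^*_\mu)-Cj^{-3}$, because $\ell(f(\nu^\circ),\cdot)\ge q$. Hence $\frac\mu2\|\lambda^\circ-\lambda^*_\mu\|^2\le Cj^{-3}$, which is the third bound.

Finally, the test estimates $\Gamma(\nu)-\Gamma(\nu^\circ)$ with error at most $Cj^{-3}$. A replacement therefore decreases the gap. In either case, the resulting gap is at most $j^{-1/2}+C/j$. ∎

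**Theorem 1 (Consensus and Global Convergence of the Multipliers).** Under Assumptions 1–4, for every $b$, the following hold almost surely. For all large $t$, $\hat\lambda_1^t=\dots=\hat\lambda_N^t$. Moreover,
$$\lim_{t\to\infty}\hat\lambda_n^t=\lambda^*\qquad\text{for every }n.$$

*Proof:* Consensus follows from Lemma 1. The projection in Algorithm 1 and Lemma 3 give $\|\hat\lambda_n-\lambda^*_{1/j}\|\le j^{-1/2}+C/j$ after every large stage $j$.

It remains to show that $\lambda^*_\mu\to\lambda^*$ as $\mu\to0$. From $q_\mu(\lambda^*_\mu)\ge q_\mu(\lambda^*)$ and $q\le D$, we obtain
$$\|\lambda^*_\mu-R\mathbf 1\|\le\|\lambda^*-R\mathbf 1\|,\qquad q(\lambda^*_\mu)\to D.$$
Every limit point is thus a maximizer of $q$ that is no farther from $R\mathbf 1$ than $\lambda^*$. It must equal $\lambda^*$. ∎

To obtain a rate, we analyze Phase III. Put $\delta_j=j^5/B$. Within a pass, let $\nu^0$ be the initial mixture. Step $r=1,\dots,B^2$ computes $\lambda^r$ and $\hat{\mathcal E}^r$ and produces $\nu^r$.

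**Lemma 4.** W.o.p., every pass of stage $j$ satisfies
$$\Gamma(\nu^{r'})\le\Gamma(\nu^r)+C\delta_j\qquad(0\le r\le r'\le B^2),\tag{9}$$
$$\min_r\hat{\mathcal E}^r\le\Gamma(\nu^0)-\Gamma(\nu^{B^2})+C\delta_j,\tag{10}$$
$$\mathcal E(\nu^r,\lambda^r)\le\hat{\mathcal E}^r+C\delta_j\qquad(1\le r\le B^2).\tag{11}$$

*Proof:* We first show that, throughout the pass,
$$p_i\|F_i-\nabla f(\theta^i)\|\le C\delta_j,\qquad p_i\|x_i-f(\theta^i)\|\le C\delta_j.\tag{12}$$
There are $1/\eta$ steps, and each multiplies $p_i$ by a factor in $[1-2\eta,1+2\eta]$. Thus $e^{-4}p_i^0\le p_i\le e^2p_i^0$, where $p^0$ is the initial weight vector. We may assume $p_i^0>0$.

The initial estimates for atom $i$ use at least $p_i^0B^2$ blocks. By Lemma 2 and Azuma's inequality, their errors are w.o.p. at most $CjH/(B\sqrt{p_i^0})$.

In each round, the correction to $F_i$ averages $B_i\ge cp_i^0B$ samples of $Z$, and $B_i$ is fixed before they are drawn. Each centered sample contributes at most $CH^2/(BB_i)$. Over all $B$ rounds, the squares of these bounds sum to at most $CH^4/(p_i^0B^2)$. So, w.o.p., the accumulated noise is at most $CjH^2/(B\sqrt{p_i^0})=C\delta_j/\sqrt{p_i^0}$.

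The conditional means of the corrections telescope, with total bias at most $B^{-4}$. Between two corrections, $\theta^i$ moves by at most $\sqrt N/B$. This proves the first bound in (12).

Lemma 2 also gives $\|F_i\|\le CH^2$, so the agreement error in $z_i$ is at most $CB^{-6}$. By Taylor's theorem, one step increases $\|x_i-f(\theta^i)\|$ by at most
$$C\eta\|F_i-\nabla f(\theta^i)\|+C\eta^2.$$
Multiplying by $p_i^0$ and summing over the steps proves the second bound in (12).

Now consider one step, and mark updated quantities by $+$. By (12), $p_i\|x_i\|\le C$ and $p_i\|z_i\|\le C\eta$. From (5),
$$y^+-y=\sum_ip_iz_i-\eta\sum_ip_iv_ix_i-\eta\sum_ip_iv_iz_i.$$
Since $\sum_ip_iv_i=\sum_ip_iA_i=0$, we have $\sum_ip_iv_i\ell(x_i,\lambda)=\sum_ip_i|A_i|$. Hence $\ell(y^+-y,\lambda)\le-\eta\hat{\mathcal E}+C\eta^2$ and $\|y^+-y\|\le C\eta$. Smoothness gives
$$\Phi_{1/B}(y^+)\le\Phi_{1/B}(y)-\eta\hat{\mathcal E}+C\eta/B.\tag{13}$$
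Because $u=0$ is admissible in (4), $\hat{\mathcal E}\ge-CB^{-4}$. By (2) and (12), $|\Phi_{1/B}(y)-D-\Gamma(\nu)|\le C\delta_j$. Summing (13) proves (9) and (10).

It remains to bound the three terms of $\mathcal E(\nu^+,\lambda)$. We have $\Phi_0(y)-\ell(y,\lambda)\le\Phi_0(y)-\Phi_{1/B}(y)\le C/B$. By (12), the first term is therefore at most $C\delta_j$. Again by (12), the second is at most $\sum_ip_i|A_i|+C\delta_j$.

For the third term, let $h=F_{i,n}^\top(1,\lambda)$ and $u=u_{i,n}$. The optimality conditions in (4) give
$$-h=\omega+\gamma u,\qquad\omega\in N_{\Theta_n}(\theta_n^i+u),\quad\gamma\ge0,$$
where $\gamma=0$ unless $\|u\|=\eta$. They apply because the admissible point $0$ is interior to the ball. Since $\langle\omega,u\rangle\ge0$,
$$\operatorname{dist}\big(-h,N_{\Theta_n}(\theta^i_n+u)\big)\le\gamma\eta\le-\langle h,u\rangle/\eta.$$
Sum over $n$, weight by $p_i$, and use (12). The third term is at most $-\sum_ip_i\ell(z_i,\lambda)/\eta+C\delta_j$, which proves (11). ∎

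**Assumption 5.** Each $\Theta_n$ is subanalytic, and each $\pi_{\theta_n}(a_n|s)$ is real analytic on a neighborhood of $\Theta_n$.

Boxes, balls, and polytopes are subanalytic. The assumption covers the linear softmax policies used in [1], as well as softmax networks with tanh, sigmoid, softplus, or GELU activations.

Call a set or map *definable* if it is globally subanalytic. We use the following standard facts [23].

- Analytic maps restricted to compact subanalytic sets are definable. First-order formulas in definable data produce definable sets.
- A definable family of nonempty sets has a definable selection.
- A definable function on an open set is analytic on a dense open subset.
- A definable subset of $\mathbb R^K$ with empty interior is nowhere dense and has measure zero. It is finite if $K=1$.

We also use Pawłucki's Puiseux theorem with parameters [24]. Combined with analytic cell decomposition [23], it gives the following statement.

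**(P)** Let $U$ be an open ball in $\mathbb R^K$ or a single point, and let $X$ be a bounded definable map on $U\times(0,1)$. There are $b_0\in U$ and an integer $\kappa\ge1$ such that $X(b,\zeta^\kappa)$, for $b\in U$ near $b_0$ and small $\zeta>0$, extends analytically to a neighborhood of $(b_0,0)$ in $U\times\mathbb R$.

We now fix everything except $b$, and write $q_b$ and $D(b)$. The function $D$ is convex, as a maximum of affine functions of $b$. If $\lambda$ maximizes $q_b$ on $\Lambda$, then $-\lambda\in\partial D(b)$. So, wherever $D$ is differentiable, the maximizer is unique and equals $-\nabla D(b)$.

**Definition 3.** A level $b$ is *regular* if $D$ is twice continuously differentiable near $b$ and there is $\tau\in(0,1)$ such that, for all $(\nu,\lambda)$,
$$\Gamma(\nu)+\mathcal E(\nu,\lambda)\le\tau\quad\Longrightarrow\quad\tau\|\lambda-\lambda^*\|\le\mathcal E(\nu,\lambda).\tag{14}$$

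**Proposition 1 (Error Bounds).** Let Assumption 5 hold.

1. For every $b$, there is $\tau\in(0,1)$ such that $\Gamma(\nu)\le\tau$ implies $\tau\Gamma(\nu)\le\mathcal E(\nu,\lambda)$ for all $\lambda\in\Lambda$.
2. The levels that are not regular form a nowhere dense set of measure zero. This set is finite if $K=1$.

*Proof:* The linear system in the proof of Lemma 2 shows that $f$ is analytic near $\Theta$. Hence $D$, $\Gamma$, and $\mathcal E$ are definable jointly in $(b,\nu,\lambda)$, and the set of regular levels is definable. We prove both parts by contradiction, with one construction.

If part 1 fails at $b$, let $U=\{b\}$. For each $\tau\in(0,1)$, there is a pair $(\nu,\lambda)$ with
$$\Gamma\le\tau,\qquad\mathcal E<\tau\Gamma.\tag{15}$$
If part 2 fails, the non-regular levels contain an open ball $U$ on which $D$ is analytic. For each $(b,\tau)\in U\times(0,1)$, there is then a pair with
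$$\Gamma+\mathcal E\le\tau,\qquad\mathcal E<\tau\|\lambda+\nabla D(b)\|.\tag{16}$$
In either case, select the pair definably and apply (P) with $\tau=\zeta^\kappa$. Then $p$, $\theta^i$, and $\lambda$ are analytic in $(b,\zeta)$ near some $(b_0,0)$. So is
$$w=\ell(f(\nu),\lambda)-D(b).$$
By Definition 2, $\Gamma-\mathcal E\le w\le\Gamma$. Hence $w$ vanishes at $\zeta=0$.

Let $h$ be any of the finitely many functions $p_i$, $\lambda_k$, $R-\lambda_k$, and $w$. Either $h\equiv0$, or $h=\zeta^l\tilde h$ with $l\ge0$, $\tilde h$ analytic, and $\tilde h(\cdot,0)\not\equiv0$. After moving $b_0$ slightly within $U$, we may assume $\tilde h(b_0,0)\ne0$ for all of them. At $b=b_0$ and small $\zeta>0$, this gives
$$|\partial h|\le C|h|,\qquad|w|\le2|\zeta\partial_\zeta w|.\tag{17}$$
Here $\partial$ stands for $\zeta\partial_\zeta$ or, when $U$ is a ball, for any $\partial_{b_k}$. The second inequality holds because $w\equiv0$ or its order $l$ is at least one.

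By the chain rule and $\sum_i\partial p_i=0$, the part of $\partial w$ that comes from the motion of $(\nu,\lambda)$ is
$$S_\partial=\sum_{k=1}^K(\partial\lambda_k)f_k(\nu)+\sum_i(\partial p_i)\,\ell(f(\theta^i)-f(\nu),\lambda)+\sum_ip_i\langle\nabla_\theta\mathcal L(\theta^i,\lambda),\partial\theta^i\rangle.$$
We compare these three sums with the three terms of (3).

- By (17), $|\partial\lambda_k|\le C\min\{\lambda_k,R-\lambda_k\}$. By (2), the first sum is bounded by $C$ times the first term.
- By (17), $|\partial p_i|\le Cp_i$. The second sum is bounded by $C$ times the second term.
- The vector $\partial\theta^i$ is bounded and is the velocity of a two-sided curve in $\Theta$. It is therefore orthogonal to $N_\Theta(\theta^i)$. The third sum is bounded by $C$ times the third term.

Thus $|S_\partial|\le C\mathcal E$. For $\partial=\zeta\partial_\zeta$, we have $\partial w=S_\partial$, and (17) gives
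$$|w|\le C\mathcal E.\tag{18}$$
Then $\Gamma\le w+\mathcal E\le C\mathcal E$. This contradicts (15) for small $\zeta$ and proves part 1.

For $\partial=\partial_{b_k}$, the explicit dependence of $f$ and $D$ on $b$ gives
$$\partial w=S_\partial-\lambda_k-\partial_{b_k}D.$$
By (17) and (18), $|\partial w|\le C|w|\le C\mathcal E$. Therefore $\|\lambda+\nabla D(b_0)\|\le C\mathcal E$. This contradicts (16) for small $\zeta$ and proves part 2. ∎

Proposition 1 concerns only mixtures with a small gap. Phase I supplies such a mixture, and Phase III then contracts its gap.

**Lemma 5.** Let Assumption 5 hold. W.o.p., the step of stage $j$ that defines $\tilde\lambda$ satisfies $\Gamma+\mathcal E\le C\delta_j$. Almost surely, for all large $j$, every mixture played in Phase III has gap at most $C\delta_j$.

*Proof:* By Lemma 3 and (9), all gaps in Phase III are at most
$$2j^{-1/2}+Cj^2\delta_j\le3j^{-1/2}.\tag{19}$$
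So part 1 of Proposition 1 applies throughout the phase. Let $\Gamma_l$ be the gap after $l$ passes. In pass $l+1$, let $r$ minimize $\hat{\mathcal E}^r$. Then (9)–(11) give
$$\tau\Gamma_{l+1}\le\tau\Gamma(\nu^r)+C\delta_j\le\mathcal E(\nu^r,\lambda^r)+C\delta_j\le\Gamma_l-\Gamma_{l+1}+C\delta_j.$$
Hence
$$\Gamma_l\le(1+\tau)^{-l}\Gamma_0+C\delta_j.\tag{20}$$
For $l\ge j^2-1$, the right side is at most $C\delta_j$. Applying (9)–(11) to the last pass proves the first claim.

Almost surely, these estimates hold in both stages $j-1$ and $j$ for all large $j$. The replacement test does not increase the gap, so $\Gamma_0\le C\delta_{j-1}\le2C\delta_j$ in stage $j$. The second claim follows from (20) and (9). ∎

**Theorem 2 (Rate of Convergence of the Multipliers).** Let Assumptions 1–5 hold. For every regular $b$, and hence for almost every $b\in\mathbb R^K$, there is a constant $C$ such that almost surely
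$$\max_n\|\hat\lambda_n^t-\lambda^*\|\le\frac{C\log^7t}{\sqrt t}\qquad\text{for all large }t.$$
The same bound holds in expectation.

*Proof:* By Lemma 5 and (14), w.o.p. $\|\tilde\lambda-\lambda^*\|\le C\delta_j$. We check that the final projection does not move $\tilde\lambda$.

By first-order optimality, $\lambda^*_\mu$ maximizes over $\Lambda$ the concave function
$$q_b(\lambda)-\mu\langle\lambda^*_\mu-R\mathbf 1,\lambda\rangle=q_{b'}(\lambda),\qquad b'=b+\mu(\lambda^*_\mu-R\mathbf 1).$$
For small $\mu$, this gives $\lambda^*_\mu=-\nabla D(b')$, and so $\|\lambda^*_\mu-\lambda^*\|\le C\mu$. By Lemma 3, $\|\lambda^\circ-\lambda^*\|\le C/j$. Thus $\|\tilde\lambda-\lambda^\circ\|<j^{-1/2}$, and $\hat\lambda_n=\tilde\lambda$.

This estimate is held during stage $j+1$, where $\delta_j\asymp t^{-1/2}\log^7t$ by (7). The almost sure bound follows. The bound in expectation follows because the estimates lie in $\Lambda$ and the failure probability is $o(\delta_j)$. ∎

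We turn to the costs that the team actually incurs, including all exploration.

**Assumption 6 (Slater's Condition).** Some mixture $\tilde\nu$ satisfies $f_k(\tilde\nu)\le-\sigma<0$ for $k=1,\dots,K$, and $R>1/\sigma$.

Unlike the condition in [1], this one refers to the parameterized class, which contains the only policies the agents can play. The agents do not need to know $\tilde\nu$.

**Theorem 3 (Feasibility and Optimality).** Let Assumptions 1–4 and 6 hold. Almost surely,
$$\lim_{T\to\infty}\frac1T\sum_{t<T}c^{t+1}=D,\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}g_k^{t+1}\le b_k\quad(k=1,\dots,K).$$
If Assumption 5 also holds, then almost surely, for all large $T$,
$$\sum_{t<T}(c^{t+1}-D)\le C\sqrt T\log^8T,\qquad\sum_{t<T}(g_k^{t+1}-b_k)<0\quad(k=1,\dots,K).$$
The level $b$ need not be regular.

*Proof:* We have $0\le q(0)\le q(\lambda^*)\le\ell(f(\tilde\nu),\lambda^*)\le1-\sigma\|\lambda^*\|_1$. Hence $\|\lambda^*\|_1\le1/\sigma$. Put $\varsigma=R-1/\sigma>0$. From (2) and $\ell(f(\nu),\lambda^*)\ge D$, every mixture satisfies
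$$\varsigma\sum_{k=1}^K[f_k(\nu)]_+\le\Gamma(\nu),\qquad-\frac R\varsigma\Gamma(\nu)\le f_0(\nu)-D\le\Gamma(\nu).\tag{21}$$

By part 2 of Lemma 2, it suffices to study the sums of $\bar f(\theta(t))$, where $\bar f=f-(D,0,\dots,0)$. A complete sweep of $\nu$ contributes
$$3HB\,\bar f(\nu)+O(H).\tag{22}$$
An incomplete sweep contributes $O(HB)$. The first block and Phase I together last $O(j^{14}\sqrt B)=O(B)$ steps.

By Lemma 3 and (19), neither of which needs Assumption 5, the gaps of all swept mixtures tend to zero. The first claim now follows from (21) and (22).

For the second claim, recall that $\lambda^\circ\to\lambda^*$. So $\lambda^\circ_k\le R-\varsigma/2$ for large $j$. The formula for $\psi_{1/j}$ then gives $y^\circ_k\le-\varsigma/(2j)$. By Lemma 3,
$$f_k(\nu^\circ)\le-\frac{\varsigma}{4j}\quad(k\ge1),\qquad f_0(\nu^\circ)-D\le\frac Cj.$$
By (22), Phase II contributes at most $-cj^{10}B$ to each constraint sum, and at most $Cj^{10}B$ to the cost sum.

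Phase III has $3j^2B$ sweeps. By Lemma 5, (21), and (22), any initial part of it contributes at most
$$Cj^2B(HB\delta_j+H)\le Cj^9B$$
to each sum. Consequently, a complete large stage decreases each constraint sum by at least $cj^{10}2^j$. An initial part of a stage increases it by at most $Cj^92^j$.

For $T$ in a large stage $j$, the constraint sums are therefore at most $-cj^{10}2^j$, and the cost sum is at most $Cj^{10}2^j$. By (7), $j^{10}2^j\asymp\sqrt T\log^8T$, which dominates the error in Lemma 2. ∎

**Remark 1.** Suppose, in the setting of Theorem 3, that $\mathcal L(\cdot,\lambda^*)$ has a unique minimizer $\theta^*$. Since $\sum_ip_i(\mathcal L(\theta^i,\lambda^*)-D)\le\Gamma(\nu)\to0$, compactness gives $\sum_ip_i\|\theta^i-\theta^*\|\to0$. By (21), $\theta^*$ is feasible and $J(\theta^*)=D$. In this case the mixture converges to one globally optimal product policy. In general, we do not claim that the atoms converge.

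**Remark 2.** A long transient is unavoidable for global guarantees. Suppose one uniformly chosen joint action among $2^N$ has cost zero, and all others have cost one. No learner finds it within $t$ steps with probability above $t2^{-N}$. Our schedule is chosen to keep the proofs simple, and its logarithmic factors are not optimized.

### B. Duality Gap at the Limit Point

Let $\mathcal P$ be the class of all stationary product policies. As in [1], suppose each $\pi\in\mathcal P$ has a unique stationary state-action distribution $d^\pi$. Let $\mathbf P^*$ and $\mathbf D^*$ be the primal and dual values over $\mathcal P$, and let $\bar\Delta=\mathbf P^*-\mathbf D^*$. Define
$$\epsilon_\Theta=\sup_{\pi\in\mathcal P}\min_{\theta\in\Theta}\|d^\pi-d^{\pi_\theta}\|_1.$$
By [1, Lemmas 4 and 6], $\epsilon_\Theta\le\kappa^\star\sum_n\epsilon_n$. Here $\epsilon_n$ is the parameterization error of agent $n$, and $\kappa^\star$ is the mixing constant defined there.

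Since $D\le\ell(f(\nu),\lambda^*)\le D+\Gamma(\nu)$, the Lagrangian value of the incumbent and the multiplier estimate tends to $D$. The parameterized duality gap of [1] is therefore $\bar\Delta_{\rm param}=\mathbf P^*-D$.

**Proposition 2.** Under Assumption 6,
$$\bar\Delta-\tfrac12(1+1/\sigma)\,\epsilon_\Theta\le\bar\Delta_{\rm param}\le\bar\Delta.$$

*Proof:* All coordinates of $\lambda^*$ are below $R$. By concavity, $\lambda^*$ maximizes $q$ on all of $\mathbb R_+^K$. Restricting the policy class can only raise the dual function, so $D\ge\mathbf D^*$.

The expected Lagrangian cost at $\lambda^*$ ranges over an interval of length at most $1+\|\lambda^*\|_1\le1+1/\sigma$. Replacing any $\pi$ by its best approximation therefore changes the Lagrangian by at most $\frac12(1+1/\sigma)\epsilon_\Theta$. Taking the infimum over $\pi$ gives $D=q(\lambda^*)\le\mathbf D^*+\frac12(1+1/\sigma)\epsilon_\Theta$. ∎

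The upper bound in [1, Proposition 3] exceeds $\bar\Delta$ by the size of the multiplier set, an approximation term, and an uncontrolled optimization error. None of these appears in the upper bound above. The lower bound shows that the realized cost is below $\mathbf P^*$ whenever $\bar\Delta>0$ and the parameterization is accurate enough.

## V. Examples

We give two exactly solvable games. The first shows why time-sharing is needed. It has one state, two agents with binary actions, and $\pi_{\theta_n}(1)=\theta_n\in[1/4,3/4]$. The costs are $c_n=1-a_1a_2$ and $g_n=a_n$, with $b=1/2$ and $R=5$. Assumptions 1–3, 5, and 6 hold, with $\sigma=1/4$.

**Proposition 3.** In this game, there is no pair $(\theta,\lambda)$ such that $\theta$ locally minimizes $\mathcal L(\cdot,\lambda)$ and projected dual ascent is at rest. Every feasible product policy costs at least $3/4$. Algorithm 1 satisfies $\hat\lambda^t_n\to1$ and attains the average cost $11/16$.

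*Proof:* Up to a term independent of $\theta$, $\mathcal L=-(\theta_1-\lambda/2)(\theta_2-\lambda/2)$. Its only local minimizers are $(3/4,3/4)$, when $\lambda<3/2$, and $(1/4,1/4)$, when $\lambda>1/2$. At the first, $G-b=1/4$ and $\lambda$ increases. At the second, $G-b=-1/4$ and $\lambda$ decreases.

Feasibility means $\theta_1+\theta_2\le1$, which forces $J\ge3/4$. Finally,
$$q(\lambda)=\min\{7/16+\lambda/4,\ 15/16-\lambda/4\}.$$
So $\lambda^*=1$ and $D=11/16$, and Theorems 1 and 3 apply. ∎

The second game shows that the exponents are optimal, even when constants may depend on the instance. It has one state, and only the binary action of agent 1 matters, with $\pi_{\theta_1}(1)=\theta_1\in[1/4,3/4]$. The objective costs are $c_n=1-a_1$. The constraint costs $g_n$ are independent Bernoulli variables with mean $ua_1$, where $u\in[2/5,3/5]$ is unknown. Fix any $b\in[1/5,1/4]$ and let $R=21$. Assumptions 1–3, 5, and 6 hold with $\sigma=1/20$. Here $\lambda^*=1/u$ and $D=1-b/u$.

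**Proposition 4 (Lower Bounds).** For any learning algorithm in this game, centralized or not, the following hold.

1. The set of $u$ for which $\sqrt t\,|\hat\lambda^t-\lambda^*|\to0$ in probability has measure zero.
2. For every $u$, almost surely at least one of $[\sum_{t<T}(c^{t+1}-D)]_+$ and $[\sum_{t<T}(g^{t+1}-b)]_+$ is not $o(\sqrt T)$.

*Proof:* Part 1 follows Le Cam's classical argument against superefficiency. Let $W$ be the set in question, and let $|W|$ be its measure. Put
$$h_t=\frac1{3\sqrt{Nt}},\qquad\chi_t(u)=\mathbb P_u\big(|1/\hat\lambda^t-u|\ge h_t/2\big).$$
Then $\chi_t\to0$ on $W$. The Kullback–Leibler divergence between the first $t$ steps under $u$ and $u+h_t$ is at most $Nth_t^2/0.24<1/2$. By Pinsker's inequality, $\chi_t(u)+\chi_t(u+h_t)\ge1/2$. Integrating over $W\cap(W-h_t)$ gives
$$|W\cap(W-h_t)|\le4\int_W\chi_t(u)\,du\to0.$$
The left side tends to $|W|$, so $|W|=0$.

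For part 2, direct substitution gives
$$\sum_{t<T}(c^{t+1}-D)+\frac1u\sum_{t<T}(g^{t+1}-b)=\frac1u\sum_{t<T}a_1^t(g^{t+1}-u).$$
If the first sum is at most $o(\sqrt T)$, then action 1 is played at least $bT/(2u)$ times for all large $T$. The right side is a centered random walk with positive variance, indexed by the number of these plays. By the law of the iterated logarithm, its ratio to $\sqrt T$ is almost surely unbounded above on this event. The second sum then cannot be at most $o(\sqrt T)$. ∎

## VI. Conclusion

Networked agents can learn a globally optimal Lagrange multiplier even when the duality gap is positive and the best response is discontinuous. Time-sharing $K+2$ product policies is enough, and no policy parameters need to be exchanged. For analytic policies, the multiplier error at almost every constraint level and the regret both attain the optimal exponent, while the cumulative violation eventually vanishes. The best logarithmic factors and the multiplier rate at non-regular levels remain open.
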